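# Distributed Decision Fusion Beyond Plug-in Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fusion rule that is $L$-Lipschitz in $n$ unknown probabilities is to be implemented from training examples. Rao's theorem, and its refinements by modern mean estimators, substitute estimates of the probabilities into the rule. To decide every such rule at margin $\rho$, these methods must estimate the probability vector to within $\Delta=\rho/L$. We show that accuracy just under $\sqrt2\,\Delta$, followed by one scalar estimate, is enough under arbitrary dependence among the detectors. The factor $\sqrt2$ is best possible in general. For independent events, with $\Delta$ and the confidence fixed and $n\to\infty$, the new implementation needs $(1+o(1))n/(8\Delta^2)$ observations. Every plug-in method needs twice as many, and no method can use fewer than half as many. For independent events we also consider the error averaged over any distribution of systems whose log-density is $G$-Lipschitz in angular coordinates. For small $\Delta$ and small error probability $\lambda$, the optimal sample size is then of order $(\min\{n,G\Delta\}+\ln(1/\lambda))/\Delta^2$. In particular, a random perturbation of fixed size reduces the dependence on $n$ to $O(\sqrt n)$.

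**Keywords and Phrases:** Distributed decision fusion, Lipschitz tests, sample size, affine approximation, smoothed analysis.

## 1 Introduction

A fusion center receives the decisions $u=(u_1,\dots,u_N)$ of $N$ detectors and chooses between hypotheses $H_0$ and $H_1$. The classical Bayesian and Neyman-Pearson solutions, such as the rule of Chair and Varshney [6], depend on the error probabilities of the detectors. Rao [19] asked how many training examples can replace knowledge of these probabilities. He considered tests that choose $H_1$ when
$$R(p,u)>0, \tag{T.1}$$
where $p\in[0,1]^n$ lists the probabilities of $n$ events and $R(\cdot,u)$ is $L$-Lipschitz in the Euclidean norm.

An *observation* is the vector $X\in\{0,1\}^n$ of indicators of these events, so that $EX=p$. The sample consists of $l$ independent observations, with average $\hat p$. When $p$ consists of probabilities conditioned on the hypotheses, an observation comprises one example under each hypothesis. Independent detectors then give $n=2N$ independent indicators.

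Unless stated otherwise, $u$ is fixed. A procedure *resolves margin $\rho$ with confidence $1-\lambda$* if it returns the sign of $R(p,u)$ with probability at least $1-\lambda$ whenever $|R(p,u)|>\rho$. We write $\Delta=\rho/L$. Let $\Sigma$ be the covariance matrix of $X$, and let $v,w,b$ be known bounds
$$\operatorname{tr}\Sigma\le v,\qquad \|\Sigma\|_{\rm op}\le w,\qquad \|X-p\|\le b\ \text{ almost surely}.$$
The values $v=w=n/4$ and $b=\sqrt n$ are always valid.

Rao's main result [19, Theorem 3.2] concerns the test $R(\hat p,u)>0$ and is stated in terms of the empirical margin. At a fixed margin, its argument gives the sample size
$$l=\left\lceil \frac{n}{2\Delta^2}\ln\frac{2n}{\lambda}\right\rceil. \tag{1.1}$$
The approach was later extended to rules of bounded variation [20], and Berend and Kontorovich [4] analyzed empirical weighted majority rules.

For general Lipschitz rules, the best bounds known to us come from mean estimation. The estimator of Lugosi and Mendelson [16] gives $l=O((v+w\ln(1/\lambda))/\Delta^2)$, and that of Lee and Valiant [14] gives the leading term $v/\Delta^2$ in high dimensions. In Gaussian models, the order of the error for Lipschitz functionals cannot be improved (Nemirovski [17]; Koltchinskii and Zhilova [13, Theorem 2.2]). Improvements over substitution have relied on additional smoothness [7, 12, 13] or on the special form of the functional [10, 15].

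A *plug-in method* evaluates $R(\tilde p,u)$ at an estimator $\tilde p$ chosen without reference to $R$. All such methods face the same barrier. Consider the rules $R(q,u)=\rho'-L\|q-p\|$ with $\rho'\downarrow\rho$. They show that a plug-in method resolves margin $\rho$ for every $L$-Lipschitz rule only if
$$P[\|\tilde p-p\|\le\Delta]\ge1-\lambda. \tag{1.2}$$

In this paper we pass this barrier in two ways, assuming nothing about $R$ beyond the Lipschitz condition.

First, for every system and under arbitrary dependence, it suffices to locate $p$ within just under $\sqrt2\,\Delta$ and then to estimate one linear functional. For $0<\epsilon\le1$, Theorem 3.2 gives the sample size
$$(1+\epsilon)\frac{v}{2\Delta^2}+\frac{16}{\epsilon}\left(\frac{w}{\Delta^2}+\frac b\Delta\right)\ln\frac3\lambda+2 .$$
This halves the plug-in bound when the first term dominates. Section 4 gives a family of correlated detectors for which $\sqrt2$ is exactly the right factor. At a suitable margin in that family, our sample size is independent of $N$, while plug-in methods need order $2^{N/2}$ observations.

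Second, for independent indicators, the systems that need order $n/\Delta^2$ observations are exceptional. Suppose that an arbitrary unknown system is perturbed by Laplace noise of scale $\sigma$ in each angular coordinate. On average over the perturbation, Theorem 3.1 gives the sample size
$$\frac{\ln(2/\lambda)}{\Delta^2}+\frac{\sqrt n}{\sigma\Delta}.$$
The theorem covers all log-Lipschitz distributions of systems, and also independent groups of dependent indicators. For independent indicators and small $\Delta,\lambda$, Corollary 3.3 shows that its bounds have the optimal order over the log-Lipschitz class.

Several ingredients are borrowed.

- Correcting a preliminary estimate by a linear statistic is standard for smooth functionals [3, 7, 12], and best uniform approximation is used for particular nonsmooth ones in [10, 15]. The threshold $\sqrt2$ is familiar from spherical codes [18].
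- Perturbing a worst-case instance is the smoothed analysis of Spielman and Teng [22]. Lemma 2.2 is an elementary form of the stability of log-concave measures under log-Lipschitz perturbations. Khudiakova, Maas and Pedrotti [11] prove a stronger transport version in Euclidean space.
- The lower bounds place signs on a packing, in the spirit of [13, 17]. They use random coding estimates [1, 8] and Shamir's secret sharing [21].

Section 2 collects the tools. Section 3 treats independent groups, the general case, and lower bounds, in that order. Section 4 presents the example.

## 2 Preliminaries

Fix $x>0$ and a unit vector $a$. Since $E\|\hat p-p\|\le\sqrt{v/l}$, Bousquet's inequality [5, Theorem 12.5] gives, with probability at least $1-e^{-x}$,
$$\|\hat p-p\|\le\sqrt{\frac vl}+\sqrt{\frac{2x}{l}\Big(w+2b\sqrt{v/l}\Big)}+\frac{bx}{3l}. \tag{2.1}$$
Bernstein's inequality [5] gives, with probability at least $1-2e^{-x}$,
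$$|\langle a,\hat p-p\rangle|\le\sqrt{\frac{2wx}{l}}+\frac{bx}{3l}. \tag{2.2}$$
For independent indicators, $\hat p-p$ is sub-Gaussian with variance proxy $1/(4l)$. By [9] and Hoeffding's inequality, the bounds
$$\|\hat p-p\|\le\frac{\sqrt n+\sqrt{2x}}{2\sqrt l},\qquad |\langle a,\hat p-p\rangle|\le\frac{\sqrt{2x}}{2\sqrt l} \tag{2.3}$$
then hold with the same respective probabilities. Finally, $A/\sqrt l\le r/2+A^2/(2rl)$ shows that, for $A,B\ge0$ and $r>0$,
$$l\ge A^2/r^2+2B/r\quad\Longrightarrow\quad A/\sqrt l+B/l\le r. \tag{2.4}$$

On a ball of radius $r$, a constant approximates an $L$-Lipschitz function to within $Lr$. The first lemma shows that an affine function does better in every dimension, even with a penalty on its slope.

**Lemma 2.1** *Let $S$ be a nonempty compact subset of a Euclidean ball of radius $r$, let $f:S\to\mathbb R$ be $L$-Lipschitz, and let $s>0$. There are a number $a_0$ and a vector $a$ such that*
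$$\max_{q\in S}|f(q)-a_0-\langle a,q\rangle|+s\|a\|\le L\sqrt{\frac{r^2+s^2}{2}}.$$

**Proof:** We may assume that $L=1$ and that the ball is centered at the origin. Let $D$ be the convex hull of
$$\{(q-q',\,f(q)-f(q')):q,q'\in S\}.$$
This set is compact and contains the origin. For fixed $a$, the best choice of $a_0$ leaves an error equal to half the oscillation of $f-\langle a,\cdot\rangle$ on $S$. Twice the left side of the claim then equals
$$\Psi(a)=\max_{(z,h)\in D,\ \|z'\|\le2s}\big[h-\langle a,z-z'\rangle\big].$$
The function $\Psi$ is continuous and $\Psi(a)\ge2s\|a\|$, so it attains its minimum. The bracket is affine in $a$ and affine in $(z,h,z')$, and the latter ranges over a compact convex set. The minimax theorem therefore gives
$$\min_a\Psi(a)=\max\{h:(z,h)\in D,\ \|z\|\le2s\}.$$

Each $(z,h)\in D$ has the form $z=m-m'$, $h=Ef(Y)-Ef(Y')$, where $Y,Y'$ are random points of $S$ with means $m,m'$. Only the marginal laws enter, so we may take $Y$ and $Y'$ independent. Using $-4\langle m,m'\rangle\le\|m-m'\|^2$, we obtain
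$$h^2\le E\|Y-Y'\|^2\le2r^2-2\langle m,m'\rangle\le2r^2+\tfrac12\|z\|^2.$$
Hence $\min\Psi\le\sqrt{2r^2+2s^2}$, which is the claim. □

Now let $\Omega$ be a finite product of open positive orthants of unit spheres, with the product Riemannian metric. It is geodesically convex and has nonnegative Ricci curvature. Let $\nu$ be a probability measure on $\Omega$ with density proportional to $e^{-V}$, where $V$ is smooth and $\operatorname{Hess}V\ge\kappa>0$. The Bakry-Émery concentration theorem (see [2, Chapter 5], and [24, Chapters 22 and 30] for convex subsets) states that every Lipschitz $f$ satisfies
$$E_\nu\, e^{f-E_\nu f}\le\exp\big(\operatorname{Lip}(f)^2/(2\kappa)\big). \tag{2.5}$$

**Lemma 2.2** *Let $\mu$ have density proportional to $e^{\psi}$ with respect to $\nu$, where $\psi$ is $G$-Lipschitz. For every 1-Lipschitz $f$ and every $y\ge0$,*
$$\mu[f-E_\nu f\ge y]\le\exp(-\kappa y^2/2+Gy).$$

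**Proof:** The claim is trivial if $\kappa y<G$. Otherwise put $t=\kappa y-G$, and subtract constants so that $E_\nu f=E_\nu\psi=0$. Jensen's inequality gives $E_\nu e^\psi\ge1$. By (2.5),
$$\mu[f\ge y]\le e^{-ty}E_\nu e^{tf+\psi}\le\exp\big(-ty+(t+G)^2/(2\kappa)\big),$$
which is the stated bound. □

## 3 Implementation of Fusion Rules from Samples

### 3.1 Independent Groups

Suppose that the indicators fall into known, mutually independent groups of size at most $g$. Dependence within a group is unrestricted. Let $\theta_{ij}^2$ be the probability of pattern $j$ in group $i$. The systems in which all patterns have positive probability are the points $\theta$ of a space $\Omega$ as in Section 2. For $g=1$ we write $p_i=\sin^2\phi_i$, and $\Omega$ is the Euclidean cube $(0,\pi/2)^n$ of *angular coordinates* $\phi$.

A *$G$-regular weight* is a probability density on $\Omega$ whose logarithm is $G$-Lipschitz. Mixtures of $G$-regular weights are again $G$-regular.

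Let $K_{ij}$ count the occurrences of pattern $j$ in group $i$ among the first $l$ observations. Define
$$d\nu_l\propto\prod_{i,j}\theta_{ij}^{2K_{ij}}\,d\mathrm{vol}(\theta),\qquad \bar R_l=\int R(p(\theta),u)\,d\nu_l(\theta).$$
The measure $\nu_l$ is the Jeffreys posterior. Under it, the pattern probabilities of the groups are independent Dirichlet vectors with parameters $K_{ij}+1/2$. The statistic $\bar R_l$ depends neither on the weight nor on $G$.

**Theorem 3.1** *Let the indicators form independent groups of size at most $g$, and put $\Lambda=L\sqrt g$. In (i) and (ii), the system is drawn from any $G$-regular weight, and probabilities refer to both the system and the sample.*

*(i) We have $P[|\bar R_l-R(p,u)|>\rho]\le\lambda$ whenever*
$$l\ge\frac{\Lambda^2}{\rho^2}\ln\frac2\lambda+\frac{G\Lambda}{\rho}.$$

*(ii) Let $T$ be the first $l\ge1$ for which $\bar R_l\ne0$ and*
$$l\ge\frac{\Lambda^2}{\bar R_l^2}\ln\frac1\lambda+\frac{G\Lambda}{|\bar R_l|}.$$
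*The probability that $T<\infty$ and $\bar R_T$ differs in sign from $R(p,u)$ is at most $\lambda$. For $l$ as in (i), also $P[T>l,\ |R(p,u)|>2\rho]\le\lambda$.*

*(iii) If $g=1$, then $P[|\bar R_l-R(p,u)|>\rho]\le\lambda$ for every fixed $p$ whenever $l\ge(2n+\ln(1/\lambda))/\Delta^2$.*

**Proof:** We first show that $\theta\mapsto p(\theta)$ is $\sqrt g$-Lipschitz. Let $a$ be a unit vector with blocks $a_i$, and let $h_{ij}$ be the inner product of $a_i$ with pattern $j$. Then $\langle a,p\rangle=\sum_{i,j}\theta_{ij}^2h_{ij}$. Its gradient on the $i$th sphere has entries $2\theta_{ij}(h_{ij}-\bar h_i)$, where $\bar h_i=\sum_j\theta_{ij}^2h_{ij}$. The squared norm of this gradient is four times the variance of a variable whose range has length $\|a_i\|_1$. It is therefore at most $\|a_i\|_1^2\le g\|a_i\|^2$. Summing over $i$ proves the assertion, so $R(p(\theta),u)$ is $\Lambda$-Lipschitz.

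Next, along a geodesic whose $i$th component has speed $c_i$, we have $\theta_{ij}''=-c_i^2\theta_{ij}$. Thus $(-\ln\theta_{ij})''\ge c_i^2$. Since $\sum_jK_{ij}=l$, the potential $V=-2\sum K_{ij}\ln\theta_{ij}$ of $\nu_l$ satisfies $\operatorname{Hess}V\ge2l$.

Given the sample, the law of $\theta$ is proportional to the weight times $\nu_l$. For either sign and every $y\ge0$, Lemma 2.2 gives
$$P\big[\pm(R(p,u)-\bar R_l)\ge\Lambda y\ \big|\ X^1,\dots,X^l\big]\le e^{-ly^2+Gy}. \tag{3.1.1}$$
Taking $y=\rho/\Lambda$ proves (i).

For (ii), the event $\{T=l\}$ is determined by the first $l$ observations. On this event, (3.1.1) with $y=|\bar R_l|/\Lambda$ bounds the conditional probability of a wrong sign by $\lambda$. Summing over $l$ gives the first assertion. For the second, $|R(p,u)|>2\rho$ and $|\bar R_l-R(p,u)|\le\rho$ imply $|\bar R_l|>\rho$, and hence $T\le l$.

For (iii), let $q$ denote $p(\theta)$ under $\nu_l$. Each $q_i$ is a beta variable with variance at most $1/(4(l+2))$ and mean within $1/(2(l+1))$ of $\hat p_i$. Hence $E_{\nu_l}\|q-\hat p\|^2\le n/(4l)$, and
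$$|\bar R_l-R(\hat p,u)|\le L\sqrt{n/(4l)}.$$
By (2.3) with $x=\ln(1/\lambda)$, we have, with probability at least $1-\lambda$,
$$|\bar R_l-R(p,u)|\le L\,\frac{\sqrt n+\sqrt{x/2}}{\sqrt l}\le L\sqrt{\frac{2n+x}{l}}\le\rho.\qquad\square$$

**Remark 3.1** For $g=1$ and any nominal system $c$, the weight proportional to $e^{-\|\phi-c\|_1/\sigma}$ is $(\sqrt n/\sigma)$-regular. This gives the smoothed bound of Section 1, and the implementation does not need to know $c$. Also, if $l$ satisfies (i) with $\lambda\eta$ in place of $\lambda$, then Markov's inequality shows that the systems with failure probability above $\lambda$ have mass at most $\eta$ under every $G$-regular weight.

**Remark 3.2** For independent detectors, $u$ may be generated by the unknown system itself, under a hypothesis drawn independently of $\theta$. Conditioning also on $u$ and that hypothesis adds one count to $N$ of the beta laws, which preserves $\operatorname{Hess}V\ge2l$. Adding a count can be realized by replacing $q_i$ with $(1-Z_i)q_i$ or $(1-Z_i)q_i+Z_i$, for independent $Z_i\sim\mathrm{Beta}(1,l+1)$. Since $EZ_i^2\le2/l^2$, the mean of $R(\cdot,u)$ changes by at most $L\sqrt n/l$. Part (i) therefore holds in this setting with error $\rho+L\sqrt n/l$.

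### 3.2 General Case

We now allow arbitrary dependence and require a guarantee for every system. The *two-stage implementation* with parameters $r,s>0$ proceeds as follows.

1. Compute an estimate $\tilde p$ from the first $l_1$ observations.
2. Apply Lemma 2.1 to $R(\cdot,u)$ on $S=\{q\in[0,1]^n:\|q-\tilde p\|\le r\}$, obtaining $a_0$ and $a$. If $S$ is empty, take both to be zero.
3. Let $\hat p'$ be the average of $l_2$ further observations. Decide by the sign of $\tilde R=a_0+\langle a,\hat p'\rangle$.

**Theorem 3.2** *Let $R(\cdot,u)$ be $L$-Lipschitz, and let the indicators have any joint law.*

*(i) Suppose that $P[\|\tilde p-p\|>r]\le\delta_1$, and that $P[|\langle e,\hat p'-p\rangle|>s]\le\delta_2$ for each fixed unit vector $e$. Then, with probability at least $1-\delta_1-\delta_2$,*
$$|\tilde R-R(p,u)|\le L\sqrt{\frac{r^2+s^2}{2}}.$$

*(ii) Let $0<\epsilon\le1$ and*
$$l\ge(1+\epsilon)\frac{v}{2\Delta^2}+\frac{16}{\epsilon}\left(\frac w{\Delta^2}+\frac b\Delta\right)\ln\frac3\lambda+2 .$$
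*Then a two-stage implementation with at most $l$ observations satisfies $P[|\tilde R-R(p,u)|>\rho]\le\lambda$. In particular, it resolves margin $\rho$ with confidence $1-\lambda$.*

**Proof:** The vector $a$ depends only on the first part of the sample. Conditioning on that part shows that $|\langle a,\hat p'-p\rangle|\le s\|a\|$ with probability at least $1-\delta_2$. Also, $p\in S$ with probability at least $1-\delta_1$. When both events occur,
$$|\tilde R-R(p,u)|\le|a_0+\langle a,p\rangle-R(p,u)|+s\|a\|,$$
and Lemma 2.1 proves (i).

For (ii), let $\tilde p$ be the average of the first part of the sample, and put
$$\eta=\frac\epsilon6,\qquad x=\ln\frac3\lambda,\qquad r^2=\frac{2\Delta^2}{1+\eta},\qquad s^2=\frac{2\eta\Delta^2}{1+\eta}.$$
Then $(r^2+s^2)/2=\Delta^2$. The middle term of (2.1) is at most $\sqrt{2wx/l_1}+\eta\sqrt{v/l_1}+bx/(\eta l_1)$. So the right side of (2.1) is at most $A/\sqrt{l_1}+B/l_1$, where
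$$A=(1+\eta)\sqrt v+\sqrt{2wx},\qquad B=(1/\eta+1/3)\,bx.$$
By (2.1), (2.2) and (2.4), the hypotheses of (i) hold with $\delta_1=\lambda/3$ and $\delta_2=2\lambda/3$ for
$$l_1=\left\lceil\frac{A^2}{r^2}+\frac{2B}r\right\rceil,\qquad l_2=\left\lceil\frac{2wx}{s^2}+\frac{2bx}{3s}\right\rceil.$$
We have $A^2\le(1+\eta)^3v+2(1+1/\eta)wx$, $r\ge\Delta$ and $s\ge\epsilon\Delta/2$. Therefore
$$l_1+l_2\le(1+\eta)^4\frac v{2\Delta^2}+\frac{(1+\eta)(2+\eta)}{\eta}\,\frac{wx}{\Delta^2}+\frac{14}\epsilon\,\frac{bx}\Delta+2.$$
Finally, $(1+\eta)^4\le1+\epsilon$ and $(1+\eta)(2+\eta)/\eta\le16/\epsilon$ for $\epsilon\le1$. □

**Corollary 3.1** *For independent indicators, every $L$-Lipschitz rule can be resolved at margin $\rho$ with confidence $1-\lambda$ from a sample of size*
$$l\ge\frac{\big(\sqrt n+\sqrt{8\ln(3/\lambda)}\big)^2}{8\Delta^2}+2.$$

**Proof:** Put $x=\ln(3/\lambda)$, $A=\sqrt n+\sqrt{2x}$ and $B=\sqrt{2x}$. Take
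$$l_1=\left\lceil\frac{A(A+B)}{8\Delta^2}\right\rceil,\qquad l_2=\left\lceil\frac{B(A+B)}{8\Delta^2}\right\rceil.$$
By (2.3), Theorem 3.2(i) applies with $r=A/(2\sqrt{l_1})$ and $s=B/(2\sqrt{l_2})$. These satisfy $r^2+s^2\le2\Delta^2$. □

**Remark 3.3** The performance measure of [19] averages over $u$. If $u$ is independent of the sample, Theorem 3.2(ii) bounds the probability of disagreement with (T.1) by $\lambda+P[|R(p,u)|\le\rho]$.

**Remark 3.4** The margin need not be known in advance. For $j=1,2,\dots$, apply Theorem 3.2(ii) with $\rho_j=2^{-j}L\sqrt n$ and $\lambda_j=\lambda/(j(j+1))$, and stop when $|\tilde R|>\rho_j$. With probability at least $1-\lambda$, all the error bounds hold. Any returned sign is then correct, and the procedure stops no later than the first $j$ with $2\rho_j<|R(p,u)|$.

### 3.3 Lower Bounds

In this section the indicators are independent, $L=1$, and we omit $u$.

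**Theorem 3.3** *For each $\epsilon\in(0,1/2)$ there is an integer $C$ such that the following hold for all integers $l\ge C$ and $n\ge k\ge C$.*

*(i) There are a 1-Lipschitz rule $R$ and a $C\sqrt{kl}$-regular weight under which every test based on $l$ observations satisfies*
$$P\Big[|R(p)|>(1-\epsilon)\sqrt{k/(16l)}\ \text{ and the test errs}\Big]\ge\tfrac12-\epsilon.$$

*(ii) For every estimator $\tilde p$ based on $l$ observations, there is a $p$ with*
$$P\Big[\|\tilde p-p\|\le(1-\epsilon)\sqrt{n/(4l)}\Big]\le\epsilon.$$

**Proof:** We first bound the information carried by one coordinate, and then apply the bound to a random code. We choose a small $\eta>0$ depending on $\epsilon$, and afterwards a large $C$. Put
$$\alpha=1+\eta,\qquad I=[\tfrac\pi4-\eta,\tfrac\pi4+\eta],\qquad\sigma=\frac1{C\sqrt l},\qquad\beta=2\eta\sqrt{\frac{2l}{\pi e}}.$$

*One coordinate.* Let $c$ be uniform on $I$. Given $c$, let $\phi$ have density proportional to $e^{-|\phi-c|/\sigma}$ on $(0,\pi/2)$. Then $|\phi-c|$ is stochastically dominated by an exponential variable of mean $\sigma$. Let $P(K|\phi)$ be the binomial law with parameters $l$ and $\sin^2\phi$, and let $W(K|c)=E[P(K|\phi)\,|\,c]$. We claim that
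$$Z:=\sum_K\big(E\,W(K|c)^\alpha\big)^{1/\alpha}\le\big((1+\epsilon/8)\beta\big)^{\eta/\alpha}. \tag{3.3.1}$$

For any positive probability vector $Q$, the inequalities of Hölder and Jensen give
$$Z^\alpha\le E\sum_KP(K|\phi)^\alpha\,Q(K)^{-\eta}.$$
Let $J=\{K:|K/l-1/2|\le\eta+2\eta^2\}$. Let $Q$ mix the uniform laws on $J$ and on $\{0,\dots,l\}$ with weights $1-\eta$ and $\eta$. By Hoeffding's inequality, the terms with $|\phi-c|>\eta^2$ or $K\notin J$ contribute at most
$$\big(e^{-\eta^2\sqrt l}+2e^{-2l\eta^4}\big)\big((l+1)/\eta\big)^\eta=o(1)\qquad(l\to\infty).$$

In the remaining terms, $Q(K)\ge(1-\eta)/|J|$, and $q=\sin^2\phi$ satisfies $q(1-q)\ge(1-16\eta^2)/4$. Uniformly over these $q$, the de Moivre-Laplace local limit theorem gives
$$\sum_KP(K|\phi)^\alpha=(1+o(1))\,\alpha^{-1/2}\big(2\pi lq(1-q)\big)^{-\eta/2}.$$
Since $|J|\le2\eta(1+2\eta)l+1$, it follows that
$$Z^{\alpha/\eta}\le(1+o(1))\,\beta\,\frac{(1+2\eta)\sqrt{e\,\alpha^{-1/\eta}}}{(1-\eta)\sqrt{1-16\eta^2}},$$
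uniformly in $C\ge1$. The fraction tends to 1 as $\eta\to0$. This proves (3.3.1) for small $\eta$ and large $l$. The same argument applies when $\phi=c$.

From now on, $c$, $\phi$ and $K$ have $k$ coordinates and $W$ is the product law. The counts are sufficient statistics. Put $d=(1-\epsilon/2)\sqrt{k/(4l)}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so
$$\frac{\mathrm{vol}(\text{ball of radius }d)}{\mathrm{vol}(I^k)}\le\Big(\frac{1-\epsilon/2}{\beta}\Big)^k. \tag{3.3.2}$$

*Part (i).* Draw $M=\lceil((1+\epsilon/4)\beta)^k\rceil$ independent uniform points $c_m\in I^k$, and give them independent uniform signs $\zeta_m$. Call $c_m$ *isolated* if no other point lies within distance $d$ of it. Let $F$ be the fraction of points that are not isolated. By (3.3.2), $EF\le(1-\epsilon/4)^k$. Next put
$$A=\sum_K\Big|\frac1M\sum_m\zeta_mW(K|c_m)\Big|.$$
For $z_m\ge0$ we have $E|\sum\zeta_mz_m|\le(\sum z_m^2)^{1/2}\le(\sum z_m^\alpha)^{1/\alpha}$. Jensen's inequality and (3.3.1) then give
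$$EA\le M^{-\eta/\alpha}Z^k\le\Big(\frac{1+\epsilon/8}{1+\epsilon/4}\Big)^{k\eta/\alpha}.$$
For large $C$ we may therefore fix points and signs with $A+F\le\epsilon/4$.

To define the weight, choose $m$ uniformly and perturb each coordinate of $c_m$ as above to obtain $\phi$. Choose the other $n-k$ angles uniformly and independently. The weight is a mixture of $(\sqrt k/\sigma)$-regular weights, so it is $C\sqrt{kl}$-regular. Every test has correlation at most $A$ with $\zeta_m$, and so differs from $\zeta_m$ with probability at least $(1-A)/2$.

The derivative of $\sin^2$ on $I$ is at least $\cos2\eta$. Hence the coordinatewise images $\sin^2c_m$ of the isolated points are at least $d\cos2\eta$ apart. Give $R$ the values $\zeta_m\,d\cos(2\eta)/2$ at these images. By McShane's extension theorem, $R$ extends to a 1-Lipschitz function of the first $k$ coordinates.

Since $E\|\phi-c_m\|^2\le2k\sigma^2\le16d^2/C^2$, the event $\|\phi-c_m\|>\eta d$ has probability at most $\epsilon/4$ for large $C$. Outside this event, if $c_m$ is isolated and $\eta$ is small,
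$$\zeta_mR(p)\ge(\cos2\eta-2\eta)\,d/2>(1-\epsilon)\sqrt{k/(16l)}.$$
The probability in (i) is thus at least $(1-A)/2-F-\epsilon/4\ge1/2-\epsilon$.

*Part (ii).* Take $k=n$, and let $\phi=c$ be uniform on $I^n$. By sufficiency, and after conditioning on auxiliary randomness, we may assume that $\tilde p$ is a function of $K$. Let
$$B_K=\{c\in I^n:\|\sin^2c-\tilde p(K)\|\le d\cos2\eta\}.$$
The Jacobian of $c\mapsto\sin^2c$ is at least $\cos^n2\eta$, so $P[c\in B_K]$ obeys the bound (3.3.2) for each fixed $K$. Hölder's inequality and (3.3.1) give
$$\sum_KE\big[W(K|c)\,1_{B_K}(c)\big]\le\big((1+\epsilon/8)(1-\epsilon/2)\big)^{n\eta/\alpha}\le\epsilon$$
for large $C$. Since $d\cos2\eta\ge(1-\epsilon)\sqrt{n/(4l)}$ for small $\eta$, some $p$ satisfies (ii). □

**Remark 3.5** Fix $\Delta$ and $\lambda<1/2$, and let $n\to\infty$. By (1.2) and Theorem 3.3(ii), plug-in methods need $(1-o(1))n/(4\Delta^2)$ observations. Corollary 3.1 needs only $(1+o(1))n/(8\Delta^2)$. By Theorem 3.3(i) with $k=n$, no method handles all rules and systems with fewer than $(1-o(1))n/(16\Delta^2)$.

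Let $l^*(n,G,\Delta,\lambda)$ be the least $l$ such that every 1-Lipschitz rule has a test with
$$P[|R(p)|>\Delta\text{ and the test errs}]\le\lambda$$
under every $G$-regular weight.

**Corollary 3.2** *If $\Delta\le1/48$ and $\lambda\le51^{-2}$, then $l^*\ge\ln(1/\lambda)/(172\Delta^2)$ for all $n\ge1$ and $G\ge0$. If in addition $\Delta$ is below an absolute constant, then $l^*\ge c\min\{n,G\Delta\}/\Delta^2$ for an absolute constant $c>0$.*

**Proof:** Write $l=l^*$. Under the uniform weight, $p_1$ has density at least $2/\pi$. Let $R(p)=\operatorname{dist}(p_1,8\Delta\mathbb Z)-2\Delta$. The set of $q\in[1/4,3/4-4\Delta]$ with $\operatorname{dist}(q,8\Delta\mathbb Z)<\Delta$ has length at least $1/16$. For such $q$, we have $R<-\Delta$ at $p_1=q$ and $R>\Delta$ at $p_1=q+4\Delta$.

The two Bernoulli laws have relative entropy at most $16\Delta^2/(3/16)\le86\Delta^2$. By the Bretagnolle-Huber inequality [23, Chapter 2], the two error probabilities sum to at least $\frac12e^{-86l\Delta^2}$. Integrating over $q$ gives $\lambda\ge e^{-86l\Delta^2}/51$, which implies the first bound.

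Let $C$ be the constant of Theorem 3.3 for $\epsilon=1/5$, and put $k=\max\{C,\lceil25l\Delta^2\rceil\}$. The first bound shows that $l\ge C$ for small $\Delta$, and that $k\le C'l\Delta^2$ for an absolute constant $C'$. If $k\le n$ and $C\sqrt{kl}\le G$, then Theorem 3.3(i) forces an error probability of at least $0.3>\lambda$. Hence $n<C'l\Delta^2$ or $G<C\sqrt{C'}\,l\Delta$, which gives the second bound. □

**Corollary 3.3** *For independent indicators, and for $\Delta$ and $\lambda$ below an absolute constant,*
$$l^*(n,G,\Delta,\lambda)\asymp\frac{\min\{n,G\Delta\}+\ln(1/\lambda)}{\Delta^2}$$
*for all $n\ge1$ and $G\ge0$, with absolute implied constants. The sign of $\bar R_l$ attains this order for all $G$ at once.*

**Proof:** Combine Theorem 3.1(i) and (iii) with Corollary 3.2. □

## 4 Example

We exhibit correlated detectors for which the factor $\sqrt2$ in Theorem 3.2(i) is exact. Let $N$ be even and $k=2^{N/2}$. Read the detector outputs as a pair $(z,y)$ of elements of the finite field $\mathbb F_k$. The $n=k^2$ events are the individual output patterns under one hypothesis.

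Consider the family of systems in which $z$ is uniform and $y=f(z)$ for an unknown function $f$. The vector $p$ equals $1/k$ on the graph of $f$ and vanishes elsewhere. Thus $\|p\|^2=1/k$, and we may take $w=1/k$.

**Proposition 4.1** *Fix $\tau>0$, $\epsilon\in(0,1)$ and $\lambda\in(0,1/2)$. Put $l=\lfloor\tau k\rfloor$ and $r_0=\sqrt{e^{-\tau}/k}$. For large $k$, the following hold for procedures that use $l$ observations and have confidence $1-\lambda$ throughout this family.*

*(i) The vector $p$ can be estimated to within $(1+\epsilon)r_0$, and every 1-Lipschitz rule can be resolved at margin $(1+\epsilon)r_0/\sqrt2$.*

*(ii) The vector $p$ cannot be estimated to within $(1-\epsilon)r_0$, and some 1-Lipschitz rule cannot be resolved at margin $(1-\epsilon)r_0/\sqrt2$.*

**Proof:** Let $U$ be the number of values of $z$ that do not occur in the sample. Its law does not depend on $f$. We have $EU=k(1-1/k)^l$, and one observation changes $U$ by at most one. Hence $U/k\to e^{-\tau}$ in probability. This remains true if $l_2=\lceil\sqrt k\rceil$ observations are added or removed. By Chebyshev's inequality, a second stage of size $l_2$ achieves $s=k^{-5/8}=o(r_0)$ with $\delta_2\le k^{-1/4}$.

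The estimator that assigns $1/k$ to each observed pattern and zero to the others has error $\sqrt U/k$. Reserving $l_2$ observations for the second stage and applying Theorem 3.2(i) proves (i).

For (ii), let $D=\lceil(1-(1-\epsilon)e^{-\tau})k\rceil$. Consider the polynomials $f(z)=\xi z^D+h(z)$, with $\xi\in\{0,1\}$ and $\deg h<D$. Two of them with different $\xi$ agree at no more than $D$ points. Their probability vectors are therefore at least $\sqrt{2(k-D)}/k$ apart. By McShane's theorem, there is a 1-Lipschitz rule whose sign on these systems identifies $\xi$ and whose absolute value there is
$$\frac{\sqrt{2(k-D)}}{2k}=\big(\sqrt{1-\epsilon}+o(1)\big)\frac{r_0}{\sqrt2}.$$

Choose $h$ uniformly at random. The values of $f$ at any $D$ or fewer distinct points are then independent and uniform, whatever $\xi$ is. With probability tending to one, even $l+l_2$ observations contain at most $D$ distinct values of $z$. Every test of that size thus errs with probability at least $1/2-o(1)$ on some system. Since $\sqrt{1-\epsilon}>1-\epsilon$, the assertion about rules follows.

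If an estimator had accuracy $(1-\epsilon)r_0$, Theorem 3.2(i) would decide this same rule from $l+l_2$ observations with error at most $\lambda+o(1)$. This is a contradiction. □

The saving in sample size can be much larger than a factor of two. In this family, take $\Delta^2=3/(4k)$. Theorem 3.2(i) applies with $\tilde p=0$, $r^2=1/k$ and $s^2=1/(2k)$. By Chebyshev's inequality, $\lceil2/\lambda\rceil$ observations then resolve every Lipschitz rule at this margin. By (1.2) and Proposition 4.1(ii), a plug-in method needs at least $(\ln(4/3)-o(1))\,2^{N/2}$.

For a numerical comparison in the independent case, take $N=1000$, $n=2000$, $\Delta=0.1$ and $\lambda=0.01$. The sufficient sample sizes are approximately as follows.

| Implementation | Guarantee | Observations |
|---|---|---|
| Plug-in, Rao's bound (1.1) | every system | 1,290,000 |
| Plug-in, bound (2.3) | every system | 57,000 |
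| Two-stage, Corollary 3.1 | every system | 33,100 |
| Theorem 3.1 with $\sigma=0.05$ | averaged over the perturbation | 9,500 |

## 5 Conclusions

Implementing a Lipschitz fusion rule requires less than estimating its probabilities to the accuracy of the margin. Under arbitrary dependence, one additional scalar estimate relaxes the required accuracy by a factor approaching $\sqrt2$, and no larger factor holds in general. For independent indicators and log-Lipschitz distributions of systems, the dimension $n$ is replaced by $\min\{n,G\Delta\}$. This has the optimal order for small margins and error probabilities.

Two questions remain open. For independent indicators, the best worst-case constant in front of $n/\Delta^2$ lies between $1/16$ and $1/8$, and we have not determined it. Our results also concern sample size only. The statistic $\bar R_l$ can be approximated by sampling Dirichlet vectors, but the affine function of Lemma 2.1 may be costly to compute. It would be useful to identify classes of fusion rules for which it can be found efficiently.
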